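# Hierarchical Primal-Dual Policy Evaluation without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent reinforcement learning (MARL), agents with private rewards evaluate a joint policy by exchanging messages over a network. The hierarchical primal-dual method PD-H of Ren & Haupt (2019) does this over directed graphs. For $M$ samples and $N$ agents, its stated cost is $O(M^3+MN^2)$ iterations per constant factor of accuracy, and its dual step must be much larger than its primal step. We remove the restriction on the ratio of the steps and prove an explicit linear rate for all admissible mixing matrices, even when the agents hold different data. On every strongly connected digraph of diameter $\ell$, tree weights bring the cost down to $O(\kappa(M+\ell)+\kappa_DM)$, where $\kappa$ and $\kappa_D$ are the primal and dual condition numbers. For the unregularized problem on networks that contract at rate $1-\Theta(1/N)$, the cost is $O((\kappa+\kappa_D)(M+N))$, and a lower bound valid for all step sizes matches it. The earlier step ratio provably costs $\Omega(\kappa\kappa_DM)$ in the worst case.

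## 1. Introduction

Policy evaluation is a basic step in reinforcement learning. In cooperative MARL each agent sees only its own reward, so the agents must communicate to learn the value of a joint policy. With linear features and a finite data set, the task is a convex-concave saddle-point problem with one shared primal variable and one private dual variable per agent.

Wai et al. (2018) solve it by combining gradient tracking with incremental aggregated gradients. The method PD-H of Ren & Haupt (2019) replaces their doubly stochastic matrix by four row or column stochastic matrices, which permits directed and hierarchical communication. Say that a method has *time constant* $T$ if its error is $O((1-1/T)^k)$ from every initial point. The main theorem of Ren & Haupt states that $T=O(M^3+MN^2)$ when the spectral gap is of order $1/N$. It fixes a large ratio of dual to primal step, and its rate does not track the conditioning.

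We improve this theorem without changing the iteration.

- The two steps may have any ratio. The condition numbers then enter $T$ through their sum, and $M$ enters linearly (Theorem 1).
- With hierarchical weights, the diameter replaces the spectral gap on every strongly connected digraph (Corollary 1).
- Without regularization, the joint dependence on $M$, $N$ and conditioning is optimal for PD-H, and the earlier step ratio cannot attain it (Theorem 2).

**Related Work** The large step ratio comes from Du et al. (2017), whose bound for the centralized batch method is a product of a primal and a dual condition number. Wai et al. (2018) inherit it, and the asynchronous method of Sha et al. (2020) has a similar requirement. A journal version of PD-H is Ren et al. (2021). Cassano et al. (2018) allow agent-specific data on undirected graphs, and Yang et al. (2026) treat online learning on digraphs.

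For minimization, the eigenvalue analysis of cyclic aggregated gradients goes back to Blatt et al. (2007). Bounds linear in the delay and the condition number are given by Vanli et al. (2016) and Zhu et al. (2026). Those proofs use descent of the objective, which is unavailable here. Randomly sampled methods (Qureshi et al., 2020; Kovalev et al., 2022) avoid the product of $M$ with the condition number. They are different algorithms, and our lower bound does not apply to them.

We borrow several ideas. Push-pull on two spanning trees is due to You & Pu (2025). Small-gain and transfer-function analyses of gradient tracking appear in Nedić et al. (2017) and Tian et al. (2026). For a single fixed saddle-point matrix, eigenvalue bounds that need no separation of scales are in Benzi & Simoncini (2006). We also use virtual iterates, as in Mania et al. (2017), and a primal-dual cross term, as in Qu & Li (2019).

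**Notation** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix. Mixing matrices act on the agent index, and $\bar a=\frac1N\sum_ia_i$. Unless stated otherwise, $\lesssim$ hides an absolute constant. The constant in an error bound $O(\sigma^k)$ may depend on everything except $k$.

## 2. Problem Formulation

Fix a joint policy in a multi-agent Markov decision process with discount factor $\zeta\in(0,1)$, and approximate its value at state $s$ by $\phi(s)^\top\theta$. Agent $i$ holds $M$ transitions. The $p$-th one, from $s$ to $s'$, supplies a private reward $r_{i,p}$ and the vectors $\phi_{i,p}=\phi(s)$ and $\psi_{i,p}=\phi(s)-\zeta\phi(s')$. In Ren & Haupt (2019) these vectors are the same for all agents. We allow them to differ.

**Policy Evaluation** Let $A_i$, $D_i$ and $b_i$ be the averages over $p$ of $\phi_{i,p}\psi_{i,p}^\top$, $\phi_{i,p}\phi_{i,p}^\top$ and $r_{i,p}\phi_{i,p}$. For $\rho\ge0$, the agents minimize the empirical projected Bellman error
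$$\frac1{2N}\sum_i\big|D_i^{-1/2}(A_i\theta-b_i)\big|^2+\frac\rho2|\theta|^2,$$
whose Hessian is $Q=\rho I+\frac1N\sum_iA_i^\top D_i^{-1}A_i$.

**Primal-dual Formulation** By Fenchel duality, this is equivalent to
$$\min_\theta\max_{w_1,\dots,w_N}\frac1{NM}\sum_{i,p}J_{i,p}(\theta,w_i),\tag{1}$$
where
$$J_{i,p}(\theta,w)=(\phi_{i,p}^\top w)(\psi_{i,p}^\top\theta-r_{i,p})-\tfrac12(\phi_{i,p}^\top w)^2+\tfrac\rho2|\theta|^2 .$$
Denote the saddle point by $(\theta^*,\{w_i^*\})$, and put
$$\mu=\lambda_{\min}(Q),\qquad L=\rho+\max_{i,p}|\psi_{i,p}|^2,\qquad \kappa=L/\mu,$$
$$\mu_D=\min_i\lambda_{\min}(D_i),\qquad L_D=\max_{i,p}|\phi_{i,p}|^2,\qquad\kappa_D=L_D/\mu_D .$$

## 3. Algorithm and Analysis

The agents communicate over a digraph $G$ through matrices $R_1,R_2,C_1,C_2$. An off-diagonal entry $(i,j)$ may be nonzero only if $j\to i$ is an edge.

**Algorithm 1** PD-H (Ren & Haupt, 2019)

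**Input:** points $\theta_i^1,w_i^1$ and steps $\gamma_1,\gamma_2>0$. Each agent has a table of $M$ gradient pairs, initially zero, and $s^0=g^0=0$.

**For** $k\ge1$:

1. Agent $i$ selects a sample $p$ and overwrites entry $p$ of its table with $(\nabla_\theta J_{i,p},\nabla_wJ_{i,p})$, evaluated at $(\theta_i^k,w_i^k)$. Let $(g_i^k,d_i^k)$ be the average of the table.
2. The agents update
$$s^k=C_1s^{k-1}+C_2(g^k-g^{k-1}),\quad \theta^{k+1}=R_1\theta^k-\gamma_1R_2s^k,\quad w^{k+1}=w^k+\gamma_2d^k.\tag{2}$$

**Assumption 1.** Each agent selects each of its samples in every $M$ consecutive iterations.

*Remark 1.* This is the sampling assumption of Ren & Haupt as they state it in words, except that the agents need not select a common index. It makes each agent's order an arbitrary repeated permutation. Their accompanying inequality and remark permit longer windows, which Proposition 1 covers.

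**Assumption 2.** $\mu_D>0$ and $\mu>0$.

**Assumption 3.** $R_1,R_2$ are nonnegative and row stochastic, with a common left eigenvector $u$ for the eigenvalue 1. $C_1,C_2$ are nonnegative and column stochastic. $R_1$ and $C_1$ have positive diagonals.

**Assumption 4.** The digraphs of $R_1$ and $C_1^\top$ contain spanning trees with a common root.

Let $C_1v=v$, normalize $\mathbf1^\top u=\mathbf1^\top v=N$, and set
$$\Pi_R=\mathbf1u^\top/N,\qquad\Pi_C=v\mathbf1^\top/N,\qquad r'=u^\top v/N .$$
Let $\sigma_0$ be the larger of the spectral radii of $R_1-\Pi_R$ and $C_1-\Pi_C$. Under Assumptions 3 and 4, $r'>0$ and $\sigma_0<1$ (Pu et al., 2018). The earlier theorem requires $\gamma_2=\beta\gamma_1$, where $\beta=8r'\lambda_{\max}(Q)/\mu_D$.

The network enters our analysis through one function. For $|z|>\sigma_0$, let
$$X(z)=(zI-R_1+\Pi_R)^{-1}(R_2-\Pi_R),\qquad Y(z)=(zI-C_1+\Pi_C)^{-1}(C_2-\Pi_C),$$
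$$H(z)=\frac1{r'}\big[\Pi_RY(z)+X(z)\Pi_C+(z-1)X(z)Y(z)\big].$$

**Definition 3.1.** *Numbers $\chi>1/(1-\sigma_0)$ and $\nu\ge0$ form a lag pair if $\|H(z)\|\le\chi+\nu|1-z^{-1}|$ whenever $|z|\ge1-1/\chi$.*

Lag pairs always exist, since $H$ is bounded on $|z|\ge(1+\sigma_0)/2$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumptions 1–4 hold, let $(\chi,\nu)$ be a lag pair, and put $\eta=r'\gamma_1$ and $h=\eta L+\gamma_2L_D$. If*
$$hM\le c,\qquad \eta L(\chi+\nu h)\le c,\qquad\eta\rho\nu\le cM,\tag{3}$$
*then*
$$\max_i\big(|\theta_i^k-\theta^*|+|w_i^k-w_i^*|\big)=O(\sigma^k),\qquad\sigma=1-c\min\{\eta\mu,\gamma_2\mu_D\}.$$
*In particular, suitable steps give*
$$T\lesssim(\kappa+\kappa_D)(M+\sqrt\nu)+\kappa\chi+\frac\rho\mu\cdot\frac\nu M .\tag{4}$$

The bound controls both the optimality gap and the consensus error. Its proof rests on an exact energy identity for cyclic aggregation (Lemma 2). It also uses the fact that the fluctuation of the samples about their mean contributes only a discrete derivative (Lemma 3).

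Assumption 4 forces $G$ to be strongly connected, so the following hierarchical weights are always available. Choose a root, a shortest-path tree out of it, and a shortest-path tree into it. Row $i$ of the zero-one matrix $P$ marks the parent of $i$ in the first tree. Row $i$ of $P'$ marks the next hop of $i$ in the second. In both, the root marks itself.

**Corollary 1.** *Let $G$ be strongly connected with diameter $\ell\ge1$, and let Assumptions 1 and 2 hold. Take $R_1=\frac12(I+P)$, $C_1=\frac12(I+P')^\top$ and $R_2=C_2=I$. Then $(12\ell,0)$ is a lag pair. For every $\rho\geq0$, suitable steps give*
$$T\lesssim\kappa(M+\ell)+\kappa_DM,$$
*with $2(N-1)$ vector messages per iteration.*

For fixed conditioning this is $O(M+N)$ on every graph to which PD-H applies.

When the weights are prescribed, call them *$(\delta,c_0)$-regular*, for $c_0\geq1$, if $\sigma_0\le1-\delta$, if $\|\Pi_R\|,\|\Pi_C\|\le c_0r'$, and if for all $k\ge0$
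$$\|(R_1-\Pi_R)^k(R_2-\Pi_R)\|,\ \ \|(C_1-\Pi_C)^k(C_2-\Pi_C)\|\ \le\ c_0(1-\delta)^k .$$
For example, doubly stochastic weights are $(\delta,1)$-regular when $R_1$ and $C_1$ have second singular value at most $1-\delta$.

**Corollary 2.** *Let Assumptions 1–4 hold with $(\delta,c_0)$-regular weights, where $c_0=O(1)$ and $\delta=\Omega(1/N)$. Then suitable steps give*
$$T=O\Big((\kappa+\kappa_D)(M+N)+\frac\rho\mu\cdot\frac{N^2}M\Big).$$

*Remark 2.* Since $\rho\le\mu$, the last term matters only if $\rho>0$ and $M<N$. It can then be removed by listing every sample $\lceil N/M\rceil$ times, which does not change problem (1).

*Remark 3.* Ren & Haupt state their rate in terms of spectral radii, but their inequality (23) uses these radii as operator norms. Regularity makes such a hypothesis explicit. The added bound on $\Pi_R,\Pi_C$ is automatic when $C_1=R_1^\top$. Proposition 2 shows that spectral radii alone do not suffice.

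The dependence on $M$ and on the network also survives non-periodic sampling.

**Proposition 1.** *Replace the window $M$ in Assumption 1 by $KM$, and let $\gamma_2=\beta\gamma_1$. Then Theorem 1 and its corollaries hold with constants that depend also on $K$, $\kappa$ and $\kappa_D$.*

## 4. Examples

We give two worst-case examples. Let $W=(1-\frac1N)P_0+\frac1{N^2}\mathbf1\mathbf1^\top$, where $P_0$ is the cyclic shift. The weights $R_1=C_1=W$, $R_2=C_2=I$ are $(1/N,1)$-regular.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For every $\kappa\ge K_0$ and every $M\ge K_0$ divisible by 4, there is a trajectory, common to all agents, with two features, $\rho=0$ and $\kappa_D=\kappa$, on which:*

*(a) for all doubly stochastic weights and all $\gamma_1,\gamma_2>0$, $T\gtrsim\kappa M$;*

*(b) for the weights $W$ above and all $\gamma_1,\gamma_2>0$, $T\gtrsim\kappa(M+N)$;*

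*(c) for all doubly stochastic weights and all steps with $\gamma_2=\beta\gamma_1$, $T\gtrsim\kappa\kappa_DM$.*

Part (b) matches Corollary 2 up to an absolute constant. Part (c) shows that no analysis of the earlier step rule could give Theorem 1.

**Proposition 2.** *For $N$ divisible by 4 there are weights satisfying Assumptions 3 and 4, with $C_1=R_1^\top$, $r'=2$ and $\sigma_0=1-1/N$, for which the following holds. With the scalar feature $\phi\equiv1$, $\rho=1$ and odd $M$, PD-H has unbounded trajectories whenever $\gamma_2\le\frac12$ and $\gamma_1>432M/N^4$.*

For large $N\ge M$, this range contains the steps of order $N^{-2}$ prescribed by the earlier theorem.

*Table 1.* Orders of the time constant of PD-H.

| Weights | Ren & Haupt (2019) | Upper bound here | Lower bound here |
|---|---|---|---|
| Regular, gap $1/N$, $\rho=0$ | $M^3+MN^2$, conditioning fixed | $(\kappa+\kappa_D)(M+N)$ | matching for $\kappa=\kappa_D$ |
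| Trees, any $\rho$ | no explicit rate | $\kappa(M+\ell)+\kappa_DM$ | none |

We have not proved that Corollary 1 is optimal, nor that the additive dependence on conditioning extends to non-periodic sampling.

## A. Lemmata to Prove Theorem 1

From now on $\theta_i,w_i,g_i$ denote deviations from their values at the saddle point. The values of the $g_i$ there sum to zero, and those of the $d_i$ vanish. Hence, once the tables are full, (2) holds for the deviations. So does the identity $\mathbf1^\top s^k=\mathbf1^\top g^k$, which follows from (2) by induction.

**Lemma 1.** *One can write $\theta=x+e$, where $x^k$ is the same at all agents, is linear in $(\theta^k,s^k,g^k)$, and satisfies $x^{k+1}=x^k-\eta\bar g^k$. The sequences $e$ and $s$ are outputs of a time-invariant linear system with input $g$, whose state is linear in $(\theta^k,s^k,g^k)$ and whose state matrix has spectral radius $\sigma_0$. The transfer function from $g$ to $e$ is $-\eta H$.*

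Let $(\mathsf za)^k=a^{k+1}$, and define
$$\Delta=\mathsf z-1,\qquad\nabla=1-\mathsf z^{-1},\qquad\mathsf m=\frac1M\sum_{j=0}^{M-1}\mathsf z^{-j},\qquad\mathsf n=\frac1M\sum_{j=0}^{M-1}\sum_{l=1}^j\mathsf z^{-l},$$
so that $\Delta\mathsf n=1-\mathsf m$. Under Assumption 1, the selected vectors $\phi_i^k,\psi_i^k$ are $M$-periodic in $k$. Suppressing indices, the sampled gradients are
$$f=\rho\theta+\psi\phi^\top w,\qquad q=\phi(\psi^\top\theta-\phi^\top w),$$
and
$$g=\mathsf mf,\qquad d=\mathsf mq,\qquad\Delta x=-\eta\,\mathsf m\bar f,\qquad\Delta w=\gamma_2\mathsf mq.\tag{5}$$

Put $B_i=D_i^{-1/2}A_i$. Pairing with an arbitrary vector and applying Cauchy–Schwarz gives, for scalars $t_p$ and vectors $a,a_i$,
$$\Big|D_i^{-1/2}\frac1M\sum_p\phi_{i,p}t_p\Big|^2\le\frac1M\sum_p|t_p|^2,\tag{6}$$
$$\Big|Q^{-1/2}\Big(\rho a+\frac1N\sum_iB_i^\top a_i\Big)\Big|^2\le\rho|a|^2+\frac1N\sum_i|a_i|^2.\tag{7}$$
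In particular, (6) gives $Q\preceq LI$.

Now fix $\Lambda\in\mathbb C$ with $|\Lambda|\ge\frac12$, and put
$$\varrho=|\Lambda|^{1/M},\qquad\alpha=1-\varrho^2,\qquad\omega=(1-\Lambda^{-1})/M .$$
Let $\mathcal F$ consist of the complex sequences $(a_i^k)_{k\in\mathbb Z}$ with $a^{k+M}=\Lambda a^k$. Give it the inner product
$$\langle a,b\rangle=\frac1N\sum_i\sum_{k=1}^M\varrho^{-2k}(a_i^k)^*b_i^k$$
and the associated norm $\|\cdot\|$. The summand is periodic in $k$, so $\mathsf z/\varrho$ is unitary. Thus $\Delta$ is normal, $\|\mathsf z^{-j}\|\le2$ for $0\le j\le M$, $\|\mathsf m\|\le2$ and $\|\mathsf n\|\le M$. On $\mathcal F$ the operator $\nabla\mathsf m$ is a scalar:
$$\nabla\mathsf m=\Delta\mathsf z^{-1}\mathsf m=\omega,\qquad\text{so}\qquad|\omega|\,\|a\|\le2\|\Delta a\|.\tag{8}$$

**Lemma 2.** *If $a,b\in\mathcal F$ and $\Delta a=\mathsf mb$, then*
$$\operatorname{Re}\langle a,b\rangle+\tfrac M2\|\Delta a\|^2=-\alpha\mathcal V$$
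*for a real number $\mathcal V$ with $\big|\mathcal V-\frac12\|a\|^2\big|\lesssim M\|a\|\|b\|+M^2\|b\|^2$.*

**Lemma 3.** *Let $a,b$ be as in Lemma 2. Let $U_i^k$ be $M$-periodic matrices of norm at most $U_0$ that sum to zero over a period. Then $Ua=\Delta Z$ for some $Z\in\mathcal F$ with $\|Z\|\lesssim U_0(M\|a\|+M^2\|b\|)$.*

## B. Proofs of the Lemmata

**Proof of Lemma 1.** The matrix $C_1-I$ is invertible on $\mathbf1^\perp$. So there is a unique $b^k$ with $\mathbf1^\top b^k=0$ and $(C_1-I)b^k=s^k-C_2g^k$. By (2),
$$s^{k+1}-C_2g^{k+1}=(C_1-I)\big(C_1b^k+(C_2-\Pi_C)g^k\big).$$
Therefore
$$b^{k+1}=(C_1-\Pi_C)b^k+(C_2-\Pi_C)g^k,\qquad s=\Pi_Cg+\Delta b .$$
Set $x=\Pi_R(\theta+\gamma_1b)$. Since $\Pi_RR_1=\Pi_RR_2=\Pi_R$, we get $\Delta x=-\gamma_1\Pi_R\Pi_Cg=-\eta\bar g$.

The sequence $a=(I-\Pi_R)\theta$ satisfies
$$a^{k+1}=(R_1-\Pi_R)a^k-\gamma_1(R_2-\Pi_R)s^k,$$
and $e=a-\gamma_1\Pi_Rb$. The system with state $(a,b)$ is block triangular. Its transfer functions are given by $b=Yg$, $s=(\Pi_C+(z-1)Y)g$ and $a=-\gamma_1Xs$, which yield $e=-\eta Hg$. ∎

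**Proof of Lemma 2.** The sequence $\tilde a=a+\mathsf nb$ satisfies $\Delta\tilde a=b$ and $\mathsf m\tilde a=a$. For each agent define
$$V^k=\operatorname{Re}\,(a^k)^*\tilde a^k-\frac1{2M}\sum_{j=0}^{M-1}|\tilde a^{k-j}|^2=\frac12|\tilde a^k|^2-\frac1{2M}\sum_{j=0}^{M-1}|\tilde a^k-\tilde a^{k-j}|^2 .$$
Since $M\Delta a^k=\tilde a^{k+1}-\tilde a^{k+1-M}$, the first expression gives
$$V^{k+1}-V^k=\operatorname{Re}\,(a^k)^*b^k+\tfrac M2|\Delta a^k|^2 .$$
Multiply by $\varrho^{-2k}$, sum over a period and average over agents. This proves the identity, with
$$\mathcal V=\tfrac12\|\tilde a\|^2-\tfrac1{2M}\textstyle\sum_j\|(1-\mathsf z^{-j})\tilde a\|^2 .$$
The estimate follows from $\|\tilde a-a\|\le M\|b\|$ and $\|(1-\mathsf z^{-j})\tilde a\|\le2M\|b\|$. ∎

**Proof of Lemma 3.** Take partial sums of $U$, subtract their mean, and take partial sums again. This gives periodic matrices $F$ with $\Delta\nabla F=U$, $\|\nabla F^k\|\lesssim MU_0$ and $\|F^k\|\lesssim M^2U_0$. Let
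$$Z_0^k=F^ka^{k-1}-F^{k-1}a^k=(\nabla F^k)a^{k-1}-F^{k-1}\nabla a^k .$$
Expanding gives $\Delta Z_0=Ua-F\,\nabla\Delta a$. By (8), used twice,
$$F\,\nabla\Delta a=\omega Fb=\Delta\mathsf z^{-1}\mathsf m(Fb).$$
So $Z=Z_0+\mathsf z^{-1}\mathsf m(Fb)$ has the required properties. ∎

## C. Proof of Theorem 1

Let $\epsilon=\min\{\eta\mu,\gamma_2\mu_D\}$. For $k>M$, the state consisting of $(\theta^{k-j},w^{k-j})_{0\le j\le M}$ and $s^{k-1}$ obeys an $M$-periodic linear recursion that preserves $\mathbf1^\top s=\mathbf1^\top g$. It suffices to show that the period map, restricted by this constraint, has spectral radius less than $(1-c\epsilon)^M$.

Suppose instead that it has an eigenvalue $\Lambda$ with $\varrho\ge1-c\epsilon$. Since $\epsilon\le\eta L$, (3) gives $|\Lambda|\ge\frac12$ and $\varrho\ge1-1/\chi>\sigma_0$. An eigenvector yields a nonzero solution in $\mathcal F$. We derive a contradiction for small $c$. No implied constant below depends on $c$.

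The eigenspaces of $\mathsf z$ are orthogonal. On the one with eigenvalue $z$, Lemma 1 gives $e=-\eta H(z)g$. Hence, by Definition 3.1 and (8),
$$\|e\|\le\eta\big(\chi\|g\|+\nu\|\nabla g\|\big)\le\eta(2\chi+\nu|\omega|)\|f\|.\tag{9}$$
Define the energy and the dissipation by
$$\mathcal E=\frac{\|x\|^2}\eta+\frac{\|w\|^2}{\gamma_2},\qquad\mathcal D^2=\rho\|\theta\|^2+\|\phi^\top w\|^2 .$$

**Step 1: $\Lambda$ is close to 1.** Let $S=\sqrt L\|x\|+\sqrt{L_D}\|w\|$ and $S_e=\sqrt L\|e\|$. Then
$$\|f\|\le\sqrt LS+\rho\|e\|\le\sqrt L(S+S_e),\qquad\|q\|\le\sqrt{L_D}(S+S_e).$$
By (5) and (8), $|\omega|S\le4h(S+S_e)$. Also $|\omega|\le3/M$. So (9) and (3) give
$$S_e\le2\eta L\chi(S+S_e)+\eta\nu|\omega|(LS+\rho S_e)\le7c(S+S_e).$$
Thus $S_e\le S$. If $S=0$, then $\theta,w,g$ vanish, and so does $s$ by Lemma 1. Hence $S>0$ and $|\omega|\le8h$.

Now $|1-\varrho^{-M}|\le M|\omega|\le8c$, and $S^2\le h\mathcal E$ by Cauchy–Schwarz. Therefore
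$$M|\alpha|\lesssim c,\qquad M^2\big(\eta\|f\|^2+\gamma_2\|q\|^2\big)\lesssim c^2\mathcal E.\tag{10}$$

**Step 2: the dissipation controls the increments.** Cauchy–Schwarz, (9) and (5) give, in turn,
$$\|f\|\le\sqrt L\,\mathcal D,\qquad S_e\le8c\mathcal D,\qquad\|\Delta x\|\le2\eta\sqrt L\,\mathcal D.\tag{11}$$
The adjoint of $\Delta$ is $-\varrho^2\nabla-\alpha$, and $\nabla\Delta w=\gamma_2\omega q$. Hence
$$\|\Delta w\|^2=-\varrho^2\gamma_2\omega\langle w,q\rangle-\alpha\langle w,\Delta w\rangle .$$
Since $\langle w,q\rangle=\langle\phi^\top w,\psi^\top\theta-\phi^\top w\rangle$, (8) and (11) yield
$$|\omega\langle w,q\rangle|\le\mathcal D\big(2\sqrt L\|\Delta x\|+|\omega|S_e+|\omega|\mathcal D\big)\lesssim h\mathcal D^2 .$$
Young's inequality then gives
$$\|\Delta w\|^2\lesssim\gamma_2h\mathcal D^2+\alpha^2\|w\|^2.\tag{12}$$

**Step 3: the dissipation is small.** We have $\operatorname{Re}(\langle\theta,f\rangle-\langle w,q\rangle)=\mathcal D^2$ and $\langle x,\bar f\rangle=\langle x,f\rangle$. Apply Lemma 2 to $(x,-\eta\bar f)$ and to $(w,\gamma_2q)$, divide by $\eta$ and $\gamma_2$ respectively, and add. Using (10) for the error in $\mathcal V$, we obtain
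$$\mathcal D^2-\operatorname{Re}\langle e,f\rangle-\frac M2\Big(\frac{\|\Delta x\|^2}\eta+\frac{\|\Delta w\|^2}{\gamma_2}\Big)=\alpha\big(\tfrac12+O(c)\big)\mathcal E .$$
By (10)–(12), the subtracted terms are $O(c)(\mathcal D^2+|\alpha|\mathcal E)$. Thus $(1+O(c))\mathcal D^2=\alpha(\frac12+O(c))\mathcal E$. Since $\mathcal E>0$ and $\varrho\ge1-c\epsilon$,
$$0\le\alpha\le2c\epsilon,\qquad\mathcal D^2\le2c\epsilon\,\mathcal E.\tag{13}$$

**Step 4: the dual energy is small.** Let $y_i=D_i^{1/2}w_i$. Then $|y^k|^2=\frac1M\sum_{j<M}|(\phi^{k-j})^\top w^k|^2$. Comparing $w^k$ with $w^{k-j}$ and using (12),
$$\|y\|\lesssim\mathcal D+M\sqrt{L_D}\|\Delta w\|\lesssim\mathcal D+M\sqrt{L_D}\,\alpha\|w\| .$$
The last term is at most $c\|y\|$, because $\alpha\le\gamma_2\mu_D$ and $\|w\|\le\|y\|/\sqrt{\mu_D}$. Hence, by (13),
$$\|y\|\lesssim\mathcal D,\qquad\frac{\|w\|^2}{\gamma_2}\lesssim\frac{\mathcal D^2}{\gamma_2\mu_D}\lesssim c\,\mathcal E.\tag{14}$$

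**Step 5: the primal energy is small.** We first remove the sampling fluctuation from the primal equation. Apply Lemma 3 to $(w,\gamma_2q)$ with $U=\psi\phi^\top-A^\top$ and $U_0=2\sqrt{LL_D}$. It gives $Uw=\Delta Z$ with $\|Z\|\lesssim M\sqrt LS$.

Put $x'=x-\eta\,\mathsf n\bar f+\eta\bar Z$. Since $f=\rho\theta+B^\top y+Uw$, we have $\Delta x'=-\eta(\rho\bar\theta+\overline{B^\top y})$. By (7) and (14),
$$\|Q^{-1/2}\Delta x'\|\lesssim\eta\mathcal D,\qquad\|x'-x\|\lesssim\eta M\sqrt LS\le c\sqrt{\eta\mathcal E}.\tag{15}$$

Next we solve the dual equation for $x$. Let $\xi=D^{-1/2}d-Bx$, so that
$$\xi^k=D^{-1/2}\frac1M\sum_{j<M}\phi^{k-j}\big[(\psi^{k-j})^\top(\theta^{k-j}-x^k)-(\phi^\top w)^{k-j}\big].$$
By (6) and (11), $\|\xi\|\lesssim S_e+M\sqrt L\|\Delta x\|+\mathcal D\lesssim\mathcal D$. Substitute $Bx=\gamma_2^{-1}\Delta(D^{-1}y)-\xi$ into $Qx=\rho x+\overline{B^\top Bx}$. This gives $Q^{1/2}x=a_1+\Delta a_2$, where
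$$a_1=Q^{-1/2}\big(\rho x-\overline{B^\top\xi}\big),\qquad a_2=\gamma_2^{-1}Q^{-1/2}\,\overline{B^\top D^{-1}y}.$$
As $\sqrt\rho\|x\|\le\mathcal D+S_e$, (7) shows that $\|a_1\|\lesssim\mathcal D$ and $\|a_2\|\lesssim\mathcal D/(\gamma_2\mu_D)$.

We now pair $x'$ with $x$. Because $\Delta$ is normal,
$$|\langle x',x\rangle|=|\langle Q^{-1/2}x',a_1+\Delta a_2\rangle|\le\frac{\|x'\|\,\|a_1\|}{\sqrt\mu}+\|Q^{-1/2}\Delta x'\|\,\|a_2\| .$$
Both $\|x\|$ and $\|x'\|$ are $O(\sqrt{\eta\mathcal E})$. So (15) and (13) give
$$\frac{\|x\|^2}\eta\lesssim c\,\mathcal E+\mathcal D\sqrt{\frac{\mathcal E}{\eta\mu}}+\frac{\mathcal D^2}{\gamma_2\mu_D}\lesssim\sqrt c\,\mathcal E .$$
Together with (14), this says $\mathcal E\lesssim\sqrt c\,\mathcal E$, which is impossible for small $c$. The rate follows.

Finally, let $T_0$ be the right side of (4), and choose $\eta\mu=\gamma_2\mu_D=c/(2T_0)$. Then $h(M+\sqrt\nu)$, $\eta L\chi$ and $\eta\rho\nu/M$ are all at most $c/2$. Hence (3) holds and $T=2T_0/c^2$. ∎

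## D. Proofs of the Corollaries

**Proof of Corollary 1.** Assumptions 3 and 4 hold, $u=v$ is $N$ times the indicator of the root, $r'=N$ and $\sigma_0=\frac12$. Since $(zI-R_1)^{-1}=\Pi_R/(z-1)+X$, and likewise for $C_1$,
$$NH(z)=(z-1)(zI-R_1)^{-1}(zI-C_1)^{-1}-\frac{\mathbf1\mathbf1^\top}{z-1}.$$
Put $t=1/(2z-1)$, so that $z-1=(1-t)/(2t)$ and $(zI-R_1)^{-1}=2t(I-tP)^{-1}$. Let $\ell_i,\ell_i'\le\ell$ be the depths of $i$ in the two trees. Row $i$ of this resolvent has the entry $2t^{k+1}$ at the $k$-th ancestor of $i$ for $0\le k<\ell_i$, the entry $t^{\ell_i}/(z-1)$ at the root, and zeros elsewhere. The columns of $(zI-C_1)^{-1}$ have the same form.

Thus $NH_{ij}$ equals $-2\sum_{k=1}^{\ell_i+\ell_j'}t^k$ plus at most $\ell$ terms $2(1-t)t^{k+k'+1}$ with $k,k'<\ell$. This is a polynomial in $t$ of degree at most $2\ell$, whose coefficients have absolute sum at most $8\ell$.

For $|z|\ge1-\frac1{12\ell}$ and $k\le2\ell$, we have $|t|^k\le(1-\frac1{6\ell})^{-2\ell}\le\frac32$. Hence $|H_{ij}|\le12\ell/N$ and $\|H\|\le12\ell$. Now apply (4). ∎

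**Proof of Corollary 2.** For $|z|\ge1-\delta/2$, the Neumann series bounds each of $\|X\|$, $\|Y\|$ and $\|zX\|$ by $2c_0/\delta$. Also $1/r'\le c_0$, because $\|\Pi_R\|\ge1$. So $(4c_0^2/\delta,\,4c_0^3/\delta^2)$ is a lag pair, and (4) applies. ∎

## E. Proof of Proposition 1

Here implied constants may depend on $K,\kappa,\kappa_D$. Put $\lambda=\lambda_{\max}(Q)$, so that $\gamma_2\mu_D=8\eta\lambda$ and $h\lesssim\eta\mu$. Restart the clock once the tables are full, let $\sigma=1-\eta\mu/2$, and use the norm
$$\|a\|^2=\frac1N\sum_i\sum_{k=0}^n\sigma^{-2k}|a_i^k|^2 .$$
All norm inequalities hold up to additive terms independent of $n$. By (3), $\sigma^{-KM}\le2$ for small $c$. Define $S,S_e,y$ as in Appendix C, and let $S'=\sqrt L\|\Delta x\|+\sqrt{L_D}\|\Delta w\|$.

On $|z|\ge\sigma$, the function $\Gamma(z)=\chi+2\nu h+\nu(1-z^{-1})$ has real part at least $\chi+\nu h$. So $H/\Gamma$ is analytic there and has norm at most 4. Lemma 1, causality and Parseval's identity give
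$$\|e\|\le4\eta\big((\chi+2\nu h)\|g\|+\nu\|\nabla g\|\big).$$

The entries of a table were written at distinct times among the last $KM$, and each entry is overwritten once. Hence
$$\|g\|\lesssim\sqrt L(S+S_e),\qquad S'\lesssim h(S+S_e),\qquad\|\nabla g\|\lesssim\sqrt LS'+\rho\|e\|/M .$$
By (3), it follows that $S_e\lesssim cS$ and $MS'\lesssim cS$.

Put $\xi=Bx-y$, $f_1=\bar g-\rho x-\overline{B^\top y}$ and $f_2=D^{-1/2}d-\xi$. The terms $f_1,f_2$ come only from $e$ and from the staleness of $x$ and $w$. Therefore
$$\|f_1\|/\sqrt L+\|f_2\|\lesssim S_e+MS'\lesssim cS .$$

If $a^{k+1}=(I-F)a^k+Fb^k$ with $F$ symmetric and $\eta\mu I\preceq F\preceq I$, then a geometric series in each eigendirection gives $\|a\|\le2\|b\|$. With $f_3=\overline{B^\top\xi}-f_1$, we have $\bar g=Qx-f_3$ and
$$\Delta(Qx)=-\eta Q(Qx-f_3),\qquad\Delta\xi=-\gamma_2D(\xi+f_2)-\eta B\bar g .$$
Applying the bound to both recursions gives $\|Qx\|\le2\|f_3\|$ and
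$$\|\xi\|\le2\|f_2\|+\frac{\|\bar g\|}{4\sqrt\lambda}\le2\|f_2\|+\frac34\|\xi\|+\frac{3\|f_1\|}{4\sqrt\lambda}.$$
Hence $S\lesssim\|f_1\|/\sqrt L+\|f_2\|\lesssim cS$. For small $c$, both $S$ and $S_e$ are therefore bounded independently of $n$, and the errors are $O(\sigma^k)$. Taking $\eta\mu$ to be a small multiple of $1/T_0$ gives (4). ∎

## F. Proofs for the Examples

Write $m_n(z)=\frac1n\sum_{j<n}z^{-j}=\frac{z(1-z^{-n})}{n(z-1)}$.

**Lemma 4.** *Let $n\ge2$ and $\xi\in\mathbb C$, and suppose that all zeros of $z-1+\xi m_n(z)$ lie in $|z|\le\varrho<1$. Then $|\xi|\le3200/n$. If $|\xi|\le1/(4n)$, then $1-\varrho\le2|\xi|$.*

*Proof.* The polynomial $p(z)=z^{n-1}(z-1+\xi m_n)$ has all $n$ roots inside the unit circle, so $\operatorname{Re}(zp'/p)>n/2$ on that circle. At $z=1$ this real part is $\operatorname{Re}(1/\xi)+\frac{n-1}2$. At $z=e^{2\pi i/n}$ it is $n-\frac12-\operatorname{Re}\xi/|z-1|^2$. Hence $0<\operatorname{Re}\xi<20/n$.

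Suppose $|\xi|>3200/n$. For $|a|\le\frac1{10}$, the number $\tau=-\xi(1-a)/n$ satisfies $|\operatorname{Im}\tau|\ge|\xi|/(2n)$ and $|\tau|\le2|\xi|/n$. The equation $(z-1)^2/z=\tau$ then has a unique root $z(a)=Re^{i\vartheta}$ with $R>1$, and it is continuous in $a$. Since $\operatorname{Im}\tau=(R-R^{-1})\sin\vartheta$ and $|\tau|\ge\sin^2\vartheta$,
$$2(R-1)\ge R-R^{-1}\ge\sqrt{|\xi|/(8n)}>20/n .$$
So $a\mapsto z(a)^{-n}$ maps the disc $|a|\le\frac1{10}$ into itself. A fixed point gives a root of $p$ outside the unit circle, a contradiction.

If $|\xi|\le1/(4n)$, then $|m_n|<2$ on $|z-1|=2|\xi|$. Rouché's theorem puts a root inside this circle. ∎

**Proof of Theorem 2.** Let $M=4n$ and $t_0=4/\kappa$. Take zero rewards and a trajectory, sampled in order, that cycles through four states with features $(1,0)$, $0$, $(0,\sqrt{t_0})$, $0$. Then $A_i=D_i=Q=\frac14\operatorname{diag}(1,t_0)$ and $L=L_D=1$. Both condition numbers equal $\kappa$, and $\beta=2\kappa$ for doubly stochastic weights.

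The two coordinates decouple. Consider the one with scale $t\in\{1,t_0\}$, whose table changes only every fourth iteration. Either average over the agents and set $\lambda=1$, or, for the weights $W$, project on a left eigenvector with eigenvalue $\lambda$. At the active iterations,
$$\theta^{k+4}=\lambda^4\theta^k-4\gamma_1\lambda^3s^k,\qquad s^{k+4}=\lambda^4s^k+g^{k+4}-g^k,\qquad w^{k+4}=w^k+4\gamma_2d^k .$$
Here $4g$ and $4d$ are moving averages of $tw$ and $t(\theta-w)$ over $n$ active iterations. With $m=m_n(z)$, the $z$-transforms along these iterations satisfy
$$\begin{pmatrix}(z-\lambda^4)^2&\gamma_1t\lambda^3(z-1)m\\-\gamma_2tm&z-1+\gamma_2tm\end{pmatrix}\begin{pmatrix}\hat\theta\\\hat w\end{pmatrix}=z\begin{pmatrix}(z-\lambda^4)\theta_0\\w_0\end{pmatrix},\tag{16}$$
where the initial values $\theta_0,w_0$ are arbitrary. Suppose all trajectories are $O(\sigma^k)$, with $\sigma=1-1/T$. Then the matrix in (16) is onto, hence nonsingular, whenever $|z|>\sigma^4$ and $z\ne\lambda^4$.

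For $\lambda=1$ its determinant is $(z-1)(z-1+t\xi_1m)(z-1+t\xi_2m)$, where $\xi_1+\xi_2=\gamma_2$ and $\xi_1\xi_2=\gamma_1\gamma_2$. The last two factors do not vanish at $z=1$. Put $b=\sqrt{\gamma_1\gamma_2}$. Lemma 4 with $t=1$ gives $|\xi_1|,|\xi_2|\le3200/n$, so $b,\gamma_2\lesssim1/n$. For large $\kappa$, its second part applies with $t=t_0$ and gives
$$1/T\le2t_0\min\{|\xi_1|,|\xi_2|\}\le2t_0\min\{b,2\gamma_1\}.\tag{17}$$
This proves (a). It also proves (c), since there $\gamma_1=\gamma_2/(2\kappa)$.

For (b), we may assume that $N/n$ exceeds any given absolute constant, as otherwise (a) suffices. Fix a large odd absolute constant $j$. Write $o(1)$ for terms that are uniformly as small as we wish once $j$, $n/j$ and $N/n$ are large. Let $z_1=e^{i\pi j/n}$ and $\mathcal B=\{|z-z_1|\le\frac1{10n}\}$. On $\mathcal B$,
$$z=1+o(1),\quad n(z-1)=i\pi j(1+o(1)),\quad|z^{-n}+1|\le\tfrac19,\quad\frac{\gamma_2m}{z-1}=o(1).$$
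Choose an eigenvalue $\lambda$ of $W$ with modulus $1-1/N$ and argument within $\pi/N$ of $\pi j/(4n)$. Then $\lambda=1+o(1)$ and $|\lambda^4-z_1|=o(1)/n$. Define on $\mathcal B$
$$F(z)=ib\,m\,\lambda^{3/2}\Big(1+\frac{\gamma_2m}{z-1}\Big)^{-1/2}=\frac b{\pi j}(1-z^{-n})(1+o(1)).$$
Since $|F|=o(1)/n$, the map $z\mapsto\lambda^4+F(z)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $z$, and $z\ne\lambda^4$. At this point the matrix in (16) with $t=1$ is singular. Hence
$$1>|z|\ge|\lambda|^4+\frac b{\pi j}\ge1-\frac4N+\frac b{\pi j}.$$
So $b\lesssim1/N$, and (17) gives $T\gtrsim\kappa N$. With (a), this proves (b). ∎

**Proof of Proposition 2.** Let $N=4n$, $\delta=1/N$ and $R_2=C_2=I$. In $R_1$, a core of $2n$ agents average uniformly among themselves. The other agents are labelled $(j,\pm)$ for $1\le j\le n$, and $(0,\pm)$ both denote one core agent. Agent $(j,\pm)$ puts weight $\delta/n$ on itself, $\delta$ on $(j-1,\mp)$, and the rest on $(j,\mp)$.

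The matrix is block triangular, with eigenvalues $1$, $0$, $1-\delta$ and $-(1-\delta-2\delta/n)$. The vector $u=v$ equals 2 on the core and 0 elsewhere, so $r'=2$.

Let $x$ equal $\pm j$ at $(j,\pm)$ and vanish on the core. Then $(I+R_1)x$ equals $\pm\delta(1+2j/n)$ at $(j,\pm)$ and vanishes on the core. Hence $|(I+R_1)x|^2\le432N^{-4}|x|^2$.

Take zero rewards and $w^1=0$, and let $m=m_M(z)$. The transform $\hat\theta=\sum_{k\ge1}\theta^kz^{-k}$ satisfies $\Xi(z)\hat\theta=(zI-R_1^\top)\theta^1$, where
$$\Xi(z)=(zI-R_1^\top)(zI-R_1)+\gamma_1(z-1)m\Big[1+\frac{\gamma_2(1-\zeta)^2m}{z-1+\gamma_2m}\Big]I .$$
For real $z\le-1$ and odd $M$, we have $0<m\le1$, and the bracket lies in $[\frac12,1]$. If all trajectories were bounded, $\Xi(z)$ would be nonsingular for every real $z<-1$.

But $\Xi(z)$ is symmetric, and it is positive definite as $z\to-\infty$. Since $m_M(-1)=1/M$,
$$x^\top\Xi(-1)x\le\big(432N^{-4}-\gamma_1/M\big)|x|^2<0 .$$
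So its smallest eigenvalue vanishes at some $z<-1$, a contradiction. ∎
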